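# A SHORT PROOF OF LINEAR-TIME OPTIMUM INTEGER BIT LOADING IN OFDM SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract–** Hatam and Masnadi-Shirazi showed that, under the gap approximation, a minimum-power integer loading of $B$ bits on $N$ subcarriers has an explicit form and can be computed in $O(N)$ operations, with or without upper bounds on the subcarriers. This paper gives a short proof of their theorem for every feasible instance. As in their work, arithmetic, comparison, logarithm and floor have unit cost. The bound is worst-case and does not depend on $B$, the upper bounds or the channel gains. The proof consists of one exchange argument and one observation on straightening a piecewise linear graph, and the only result it cites is linear-time selection from a list. It also describes all optimal loadings and corrects a formula for their number.

**Keywords–** Bit loading, OFDM, discrete resource allocation, selection, linear-time algorithm

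## 1. INTRODUCTION

An orthogonal frequency division multiplexing (OFDM) transmitter spreads each symbol over subcarriers of unequal quality. At a prescribed bit error rate, the power it needs depends on how the bits are shared among them. We consider the problem of finding the cheapest integer sharing when the total number of bits is fixed and each subcarrier may have its own upper bound.

In [1], Hatam and Masnadi-Shirazi gave a formula for the solution and an $O(N)$ method for evaluating it. Their proof uses Lagrange duality, solves a continuous version of the rate equation, and then bounds and repairs the difference between the continuous and integer solutions.

In [2, Corollary 4], the $O(N)$ bound is obtained for a larger class of costs by reduction to integer quadratic allocation. That problem is solved in [3] by Brucker's median search for the continuous optimum [4], a rounding step, and selection from sorted lists [5]. The last component was simplified in [6] by means of soft heaps. A simple linear-time method is also known for the related apportionment problem [7], but it is formulated for rescaled copies of one divisor sequence, without upper bounds.

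The ingredients of the present proof have earlier sources. Taking the cheapest increments is classical marginal analysis [8]. Grouping subcarriers by the integer part of the logarithm of their gains, and assigning the last bits by selection, is an idea we recall from Campello's linear-time loading algorithms [9]. Halving a list of breakpoints at its median is the method of [4]; see also [10, 11].

The contribution of this paper is a shorter argument for the full theorem. Once the gains are split into integer and fractional logarithms, a piecewise linear function counts bits *exactly*, so there is no approximate solution to repair. The median search on this function then reduces to straightening its graph on one side of a point, which needs neither a search interval nor sets of empty and saturated subcarriers.

Section 2 formulates the problem and Section 3 gives the two tools. Section 4 states the solution and compares the proofs, and Section 5 works an example. All proofs are in Appendix A.

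## 2. OPTIMUM BIT LOADING

Under the gap approximation, $b_i$ bits on subcarrier $i$ require the power

$$P_i(b_i)=C_i\,(2^{b_i}-1), \tag{1}$$

where $C_i=\Gamma\sigma_i^2/|H_i|^2>0$ is determined by the gap $\Gamma$, the noise variance $\sigma_i^2$ and the channel gain $H_i$. For an integer $B$, the problem is

$$\text{Minimize }\sum_{i=1}^N P_i(b_i)\quad\text{subject to}\quad\sum_{i=1}^N b_i=B,\qquad b_i\in\mathbf D_i . \tag{2}$$

We keep the names used in [1] for its two versions.

- In *optimum integer bit loading* (OIBL), $\mathbf D_i=\mathbb Z$.
- In *optimum nonnegative integer bit loading* (ONIBL), $\mathbf D_i=\{j\in\mathbb Z:0\le j\le u_i\}$, where each $u_i$ is a nonnegative integer or $\infty$. Limits on the rate and power of a subcarrier are expressed through $u_i$.

ONIBL is feasible exactly when $0\le B\le\sum_i u_i$. If $B=\sum_i u_i$, the only feasible vector is $b_i=u_i$. For ONIBL we therefore assume from now on that $0\le B<\sum_i u_i$.

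Each arithmetic operation, comparison, logarithm and floor counts as one operation. We write $x^+=\max(x,0)$.

## 3. DISCRETE OPTIMIZATION TOOLS

### a) Selection

We use the following theorem of Blum, Floyd, Pratt, Rivest and Tarjan [12], as does [1].

*The $r$-th smallest entry of a list of $n$ real numbers, repetitions allowed, can be found deterministically in $O(n)$ operations in the worst case.*

Scanning the list then gives the positions of $r$ smallest entries. Every proof of the $O(N)$ bound has to include selection, because ONIBL with all $u_i=1$ asks for the $B$ smallest $C_i$.

### b) Straightening a graph

Consider a function of a real variable given as

$$f(x)=\alpha x+\beta+\sum_{j=1}^{n}w_j\,(x-c_j)^+ . \tag{3}$$

We call $c_1,\dots,c_n$ its *corners*. They need not be sorted or distinct.

**Lemma 1:** Let $f$ be nondecreasing and let $p$ be real. Form $g$ from (3) as follows.

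- If $f(p)\le B$, replace $(x-c_j)^+$ by $x-c_j$ whenever $c_j\le p$.
- If $f(p)>B$, replace $(x-c_j)^+$ by $0$ whenever $c_j\ge p$.

Then $g$ is nondecreasing, and for every $x$ we have $g(x)\le B$ if and only if $f(x)\le B$.

We call this operation *straightening at $p$*. After the linear terms are collected, $g$ again has the form (3).

## 4. SOLVING THE PROBLEM

**Some definitions:** Write

$$\log_2 C_i=k_i+\rho_i,\qquad k_i\in\mathbb Z,\quad 0\le\rho_i<1, \tag{4}$$

and put

$$b_i(x)=\begin{cases}x-k_i&\text{for OIBL},\\ \min\{u_i,(x-k_i)^+\}&\text{for ONIBL},\end{cases}\qquad F(x)=\sum_{i=1}^N b_i(x). \tag{5}$$

The function $F$ is nondecreasing. It is at most $B$ far to the left and exceeds $B$ far to the right. Hence there is a unique integer $t$ with

$$F(t)\le B<F(t+1). \tag{6}$$

Set $r=B-F(t)$ and $\mathbf A=\{i:b_i(t+1)>b_i(t)\}$.

**Theorem 1:** For OIBL, and for ONIBL with $0\le B<\sum_i u_i$, the following hold.

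a) The optimal solutions of (2) are exactly the vectors

$$b_i^*=\begin{cases}b_i(t)+1&\text{if } i\in\mathbf E,\\ b_i(t)&\text{otherwise},\end{cases} \tag{7}$$

where $\mathbf E$ consists of $r$ members of $\mathbf A$ with the smallest $\rho_i$, ties being broken arbitrarily.

b) Algorithm 1 below computes one of them in $O(N)$ operations in the worst case. The implied constant is independent of $B$, the $u_i$ and the $C_i$.

The algorithm starts from the fact that $F$ has the form (3) with at most $2N$ corners. For OIBL it has none. For ONIBL,

$$F(x)=\sum_{i=1}^N(x-k_i)^+-\sum_{i:\,u_i<\infty}(x-k_i-u_i)^+ . \tag{8}$$

**Algorithm 1: Optimum bit loading**

*Step 1-* Compute the $k_i$ and $\rho_i$, and write $f=F$ in the form (3).

*Step 2-* While $f$ has $n>0$ corners, straighten it at its $\lceil n/2\rceil$-th smallest corner.

*Step 3-* Now $f(x)=\alpha x+\beta$. Set $t=\lfloor(B-\beta)/\alpha\rfloor$, compute $r$ and $\mathbf A$, select $\mathbf E$, and output (7).

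*Stop*

The formulas of [1] can be read off from (7).

**Corollary 1:** In the setting of Theorem 1, let $\mathbf b^*$ be optimal. Let $\mathbf S'$ be the set of all subcarriers for OIBL, and $\{i:0<b_i^*<u_i\}$ for ONIBL.

a) If $N'=|\mathbf S'|>0$, define integers $\tilde b$ and $\tilde B$ by

$$B-\sum_{i\notin\mathbf S'}b_i^*+\sum_{i\in\mathbf S'}k_i=N'\tilde b+\tilde B,\qquad 0\le\tilde B<N'. \tag{9}$$

Then $b_i^*=\tilde b-k_i+1$ for $\tilde B$ members of $\mathbf S'$ with the smallest $\rho_i$, and $b_i^*=\tilde b-k_i$ for its other members. Every way of breaking ties in this rule gives an optimal solution.

b) If $r=0$, the optimum is unique. Otherwise let $\theta$ be the $r$-th smallest $\rho_i$ over $\mathbf A$. There are exactly $\binom ml$ optimal solutions, where

$$m=|\{i\in\mathbf A:\rho_i=\theta\}|,\qquad l=|\{i\in\mathbf A:\rho_i\le\theta\}|-r. \tag{10}$$

Part a) is [1, Theorem 3, Eq. (28)] for OIBL and [1, Eq. (46)] for ONIBL. The latter also uses the sets of nonempty and of saturated subcarriers, which take one pass over the output of Algorithm 1.

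**Remark 1:** The value of $l$ in (10) agrees with [1, Lemma 2]. The value printed in [1, Theorem 3] equals $N-r$, which differs from (10) when some $\rho_i$ exceeds $\theta$. For example, OIBL with $(C_1,C_2,C_3)=(1,1,3/2)$ and $B=1$ has the two optima $(1,0,0)$ and $(0,1,0)$, while the printed value gives $\binom22=1$. That clause should be replaced by (10).

### a) Comparison with the existing proofs

Table 1 compares the present proof with the two published routes known to us whose bound is independent of $B$, the $u_i$ and the $C_i$. This independence matters for the comparison. One could find $t$ by scanning or bisecting the integer levels, but the cost would then grow with their range. Sorting the corners would cost $O(N\log N)$.

Table 1. What each proof has to establish

| Task | Proof in [1] | Route through [2-5] | This paper |
|---|---|---|---|
| Optimality | Discrete extremum theorem, strong duality, reduction of ONIBL to OIBL | Exchange criterion, reduction to quadratic cost | One exchange argument |
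| Threshold | Median search with updated sets of subcarriers | Median search for the continuous optimum | Median search by Lemma 1 |
| Continuous to integer | Proximity bound and a repair algorithm | Rounding to an instance with $O(N)$ units | Not needed |
| Last bits | Selection from a list | Selection from sorted lists | Selection from a list |

There are three savings.

a) At every integer $x$, the vector $(b_i(x))$ is an integer loading and $F(x)$ is its exact total. The passage from a continuous optimum to an integer one therefore disappears.

b) By (8), an upper bound is just a corner with a minus sign. The search never refers to subcarriers, and each step produces a smaller instance of the same one-variable question. Repeated corners and flat pieces need no separate treatment.

c) OIBL and ONIBL have the same proof. OIBL is the case in which Step 2 does nothing.

## 5. NUMERICAL EXAMPLE

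Take the second instance of [1, Table 1], with $N=16$, $B=96$, all $u_i=8$, and

$$(C_i)=(6.3,\,2.0,\,5.0,\,1.0,\,2.7,\,6.0,\,5.0,\,5.0,\,6.1,\,2.1,\,4.7,\,2.1,\,6.8,\,5.6,\,5.9,\,5.3).$$

Grouping equal terms among the 32 terms of (8) gives

$$F(x)=x^++4(x-1)^++11(x-2)^+-(x-8)^+-4(x-9)^+-11(x-10)^+ .$$

Step 2 straightens at $p=2,10,9,8$, where the values of $f$ are $6,128,117,102$, and ends with $f(x)=16x-26$. Hence $t=7$, $r=10$, and $\mathbf A$ contains every subcarrier. The ten smallest $\rho_i$ have indices $2,3,4,5,7,8,10,11,12,16$. Thus

$$\mathbf b^*=(5,7,6,8,7,5,6,6,5,7,6,7,5,5,5,6),$$

which is the solution reported in [1].

## 6. CONCLUSION

An optimal loading takes all bits below one integer level and the cheapest bits on that level. Repeated straightening finds the level, and one selection finds the remaining bits. This proves the formulas and the worst-case $O(N)$ bound of [1] without duality or a proximity estimate.

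## APPENDIX A

### Proof of Lemma 1

Suppose $f(p)\le B$. Then $g=f$ on $[p,\infty)$. All remaining corners exceed $p$, so to the left of $p$ the graph of $g$ prolongs the segment of $f$ immediately to the right of $p$. Hence $g$ is nondecreasing, and on $(-\infty,p]$ both functions are at most $f(p)\le B$.

Suppose $f(p)>B$. Then $g=f$ on $(-\infty,p]$. All remaining corners are below $p$, so to the right of $p$ the graph of $g$ prolongs the segment of $f$ immediately to the left of $p$. Hence $g$ is nondecreasing, and on $[p,\infty)$ both functions are at least $f(p)>B$. ∎

### Proof of Theorem 1

**a)** Call a pair $(i,j)$ with $j,j+1\in\mathbf D_i$ a *bit*, and say that a loading $\mathbf b$ *carries* it if $j<b_i$. Its *level* is the integer $k_i+j$, and its *price* is

$$P_i(j+1)-P_i(j)=2^{(k_i+j)+\rho_i}.$$

Since $0\le\rho_i<1$, prices are ordered first by level and then by $\rho_i$.

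By (5), for integer $x$ the loading $(b_i(x))$ carries exactly the bits of level less than $x$. Thus level $t$ has one bit for each $i\in\mathbf A$ and no others. By (6),

$$0\le r<F(t+1)-F(t)=|\mathbf A|.$$

So $\mathbf E$ exists and $\mathbf b^*$ is feasible. It carries all bits below level $t$, together with $r$ cheapest bits of level $t$, and nothing else. Therefore no bit it carries costs more than a bit it does not carry.

Any feasible $\mathbf b$ has the same total as $\mathbf b^*$. It is therefore obtained from $\mathbf b^*$ by dropping finitely many bits and adding equally many others. Pair the dropped and added bits arbitrarily. The change in power is the sum over the pairs of the added price minus the dropped price, and each term is nonnegative. Hence $\mathbf b^*$ is optimal.

If $\mathbf b$ is also optimal, the two bits of each pair have equal prices, hence equal levels and equal $\rho_i$. A dropped bit has level at most $t$ and an added bit has level at least $t$, so both have level $t$. Thus $\mathbf b$ is (7) with another choice among ties.

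**b)** By Lemma 1, throughout Step 2 the function $f$ is nondecreasing and $f(x)\le B$ is equivalent to $F(x)\le B$. At the end, the integer $t$ of (6) therefore satisfies

$$\alpha t+\beta\le B<\alpha(t+1)+\beta .$$

Hence $\alpha>0$ and Step 3 computes $t$ correctly.

A round of Step 2 with $n$ corners costs $O(n)$ for selecting $p$, evaluating $f(p)$ and collecting terms. The surviving corners lie strictly on one side of the median $p$, so there are at most $n/2$ of them. Step 2 therefore costs $O(2N+N+N/2+\cdots)=O(N)$. Steps 1 and 3 take a constant number of passes over the subcarriers and at most one selection. ∎

### Proof of Corollary 1

**a)** For $i\in\mathbf A$ we have $b_i(t)=t-k_i$. For OIBL, every subcarrier is in $\mathbf A$. For ONIBL, $i\notin\mathbf A$ implies $b_i^*=b_i(t)\in\{0,u_i\}$. In both cases $\mathbf S'\subseteq\mathbf A$.

By (7), $b_i^*+k_i$ thus equals $t+1$ on $\mathbf S'\cap\mathbf E$ and $t$ on the rest of $\mathbf S'$. Put $e=|\mathbf S'\cap\mathbf E|$. The left side of (9) is

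$$\sum_{i\in\mathbf S'}(b_i^*+k_i)=N't+e .$$

So $(\tilde b,\tilde B)=(t,e)$ if $e<N'$, and $(\tilde b,\tilde B)=(t+1,0)$ if $e=N'$. The formula follows in both cases, because $\mathbf S'\cap\mathbf E$ consists of $e$ members of $\mathbf S'$ with the smallest $\rho_i$. A different choice among ties only exchanges members of $\mathbf A$ with equal $\rho_i$, so it is optimal by Theorem 1.

**b)** Different sets $\mathbf E$ give different vectors (7). If $r=0$, then $\mathbf E$ is empty. Otherwise the possible sets $\mathbf E$ are exactly those obtained from $\{i\in\mathbf A:\rho_i\le\theta\}$ by deleting $l$ of its $m$ members with $\rho_i=\theta$. ∎
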